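# Lower deviation bounds for the norm of a Gaussian polynomial vector with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** For vectors such as the error of an empirical covariance, the upper quantiles of the norm leave the Gaussian regime at a critical level. We ask whether the lower quantiles have a similar phase transition, and show that for Gaussian chaos they obey a Gaussian-type bound at every level. If the coordinates of $\xi$ belong to the Wiener chaos of order $m$, then
$$P\Bigl(\|\xi\|^2<E\|\xi\|^2-C_m\sqrt{2\mathtt x\operatorname{Var}\|\xi\|^2}\Bigr)\le e^{-\mathtt x},\qquad \mathtt x>0,$$
where $C_m$ depends only on $m$. The same threshold remains valid after any polynomial of lower degree is added to $\xi$. We obtain the optimal value $C_m=1$ for $m=2$, and for vectors that are multilinear in $m$ independent Gaussian blocks. In particular, the squared Frobenius loss of a Gaussian empirical covariance has a sub-Gaussian lower tail with its exact variance, for every sample size and covariance.

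*AMS Subject Classification:* Primary 60E15. Secondary 60G15, 62H12.

## 1 Introduction

Let $\xi$ be a centered Gaussian vector, and write $\mathtt p=E\|\xi\|^2$ and $\sigma^2=\operatorname{Var}\|\xi\|^2$. The inequalities of Laurent and Massart (2000) give, for $\mathtt x>0$,
$$P\bigl(\|\xi\|^2>\mathtt p+\sigma\sqrt{2\mathtt x}+2\|\operatorname{Var}\xi\|\,\mathtt x\bigr)\le e^{-\mathtt x},\qquad P\bigl(\|\xi\|^2<\mathtt p-\sigma\sqrt{2\mathtt x}\bigr)\le e^{-\mathtt x}.\tag{1.1}$$
Spokoiny (2023) studies the first bound for vectors whose moment generating function is controlled only on a ball. His quantile function has a phase transition: it keeps the Gaussian form up to a critical level and grows faster afterwards. A main example is the error $\sqrt n(\widehat\Sigma-\Sigma)$ of a Gaussian empirical covariance. For this example he also derives a lower bound, with a restriction on $n$ and $\mathtt x$ and a loss in the leading term. Puchkin, Noskov and Spokoiny (2023) treat more general data when $n$ is large compared with a power of the effective rank.

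Do these restrictions reflect a second phase transition, in the lower tail? Exponential moment conditions cannot decide this (Remark 2.2). We use instead the fact that $\widehat\Sigma-\Sigma$ belongs to the second Wiener chaos. We prove that the second bound in (1.1) holds unchanged for every vector in that chaos. Our main result extends it to chaos of any order $m$, with $\sigma$ multiplied by a constant depending only on $m$. For $m\ge3$ such vectors need not have any exponential moments.

The available inequalities for polynomials are of a different nature. The optimal estimates of Latała (2006) and Adamczak and Wolff (2015) concern the absolute deviation $|\|\xi\|^2-\mathtt p|$, so they contain a term of order $\mathtt x^m$ caused by the upper tail. For a vector of $p$ independent Hermite polynomials of degree $m$, this term dominates once $\mathtt x\gg p^{1/(2m-1)}$, whereas our bound is informative up to $\mathtt x\asymp p$. Two-sided bounds for simple random tensors are given by Vershynin (2020). The small ball estimates of Carbery and Wright (2001) and Bhaskara et al. (2019) address values far below the mean. The result closest in form is the lower deviation inequality of Paouris and Valettas (2018), which also involves the variance. It requires a convex function of a Gaussian vector, and $\|\xi\|^2$ is in general not convex for $m\ge2$.

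The main proof reduces the problem to measures under which polynomials have Gaussian-size second moments. The reduction is in the spirit of Eldan (2020), and uses the link between entropy differences and maximal correlation discussed by Anantharam et al. (2013). For these measures we apply the diagram formula for Appell polynomials (Giraitis and Surgailis, 1986). Terms of lower degree are removed by Weyl differencing over an entropy version of the cubes of Gowers (2001).

Section 2 states and proves the general bounds. Section 3 applies them to the gradient of a chaos, and Section 4 to Frobenius losses. Appendices A and B collect the facts we need on Appell tensors and relative entropy.

## 2 Lower deviation bounds for Gaussian polynomials

Let $\gamma$ be standard normal in $\mathbb R^p$. Let $\xi=Z(\gamma)$, where $Z:\mathbb R^p\to\mathbb R^q$ is a polynomial of degree at most $m$, with $m\ge1$. Denote by $\xi^\circ$ the projection of $\xi$ on the $m$th Wiener chaos. This is $\xi$ minus its best $L^2$ approximation by polynomials of degree less than $m$. Define
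$$\mathtt p=E\|\xi^\circ\|^2,\qquad \sigma^2=\operatorname{Var}\|\xi^\circ\|^2 .$$
This class of vectors is closed under linear maps, so the results also cover weighted norms $\|Q\xi\|$.

### 2.1 Main results

**Theorem 2.1.** *There is a constant $C_m$, depending only on $m$, such that for every $\xi$ as above and all $\mu,\mathtt x>0$,*
$$\log E\,e^{-\mu\|\xi\|^2}\le-\mu\mathtt p+C_m^2\mu^2\sigma^2/2,\tag{2.1}$$
$$P\bigl(\|\xi\|^2<\mathtt p-C_m\sigma\sqrt{2\mathtt x}\bigr)\le e^{-\mathtt x}.\tag{2.2}$$

Bound (2.2) follows from (2.1) by Markov's inequality. When $\xi=\xi^\circ$, the left side of (2.1) equals $-\mu\mathtt p+\mu^2\sigma^2/2+o(\mu^2)$ as $\mu\downarrow0$. Hence $\sigma$ is the correct scale for each such vector, and $C_m\ge1$. The value one is attained in two cases.

**Theorem 2.2.** *For $m=2$, bounds (2.1) and (2.2) hold with $C_2=1$.*

**Theorem 2.3.** *Let $\gamma$ be split into blocks $\gamma_1,\dots,\gamma_m$, and let $\xi$ be linear in each block. Then (2.1) and (2.2) hold with $1$ in place of $C_m$.*

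We do not know whether $C_m=1$ is admissible in general.

**Remark 2.1.** For $\xi\ne\xi^\circ$, one cannot replace $\mathtt p$ and $\sigma^2$ by the mean and variance of $\|\xi\|^2$. Take $p=1$ and $\xi=M-\gamma^2$. As $M\to\infty$, the standardized $\xi^2$ tends to $(1-\gamma^2)/\sqrt2$, whose lower tail is only exponential.

**Remark 2.2.** Sub-Gaussianity cannot replace the polynomial structure. Let $\eta=0$ with probability $2/(p+2)$, and otherwise let $\eta$ be uniform on the sphere of radius $\sqrt{p+2}$ in $\mathbb R^p$. Then $\operatorname{Var}\eta=I$ and $E\|\eta\|^{2k}=p(p+2)^{k-1}\le E\|\gamma\|^{2k}$ for $k\ge1$. By rotation invariance, $Ee^{\langle u,\eta\rangle}\le e^{\|u\|^2/2}$ for all $u$. The variable $\|\eta\|^2$ has mean $p$ and variance $2p$, yet it vanishes with probability of order $1/p$.

### 2.2 Proof of Theorem 2.1

We write $\|\cdot\|_{\rm Fr}$ for the Frobenius norm of a tensor or an operator, and $\|\cdot\|$ for the operator norm. The part of $Z(x)$ of degree $m$ is $fx^{\otimes m}$, where $f:(\mathbb R^p)^{\otimes m}\to\mathbb R^q$ is linear and invariant under permutations of the factors. Let $R_j$ be the partial trace of $f^\top f$ over the last $m-j$ factors, and set
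$$\mathtt s=\max_{1\le j\le m}\|R_j\|_{\rm Fr}.$$

For a random vector $X$ with finite moment generating function, define the symmetric *Appell tensors* $A_k^X$ by
$$\frac{e^{\langle u,x\rangle}}{Ee^{\langle u,X\rangle}}=\sum_{k\ge0}\frac{\langle A_k^X(x),u^{\otimes k}\rangle}{k!}\quad\text{for small }u,\qquad X^{\diamond k}=A_k^X(X).\tag{2.3}$$
For $X=\gamma$ these are the Hermite tensors, so $\xi^\circ=f\gamma^{\diamond m}$ and $\mathtt p=m!\|f\|_{\rm Fr}^2$. Call $X$ *$L$-regular* if its moment generating function is finite and
$$E\langle a,X^{\diamond k}\rangle^2\le L\|a\|_{\rm Fr}^2\qquad\text{for all tensors $a$ of order }k\le2m .$$

Below, $C$ denotes constants depending only on $m$ and on the regularity constants involved. All regularity constants that we use depend only on $m$, so we usually omit them. Lemma A.2 gives $\mathtt s\le C\sigma$. It therefore suffices to prove
$$\log E\,e^{-\mu\|\xi\|^2}\le-\mu\mathtt p+C\mu^2\mathtt s^2 .\tag{2.4}$$

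Let $H(X)$ be the relative entropy of the law of $X$ with respect to the standard normal law. The letter $G$ denotes a standard normal vector independent of the vector to which it is added. If $X$ is regular and $r\in[0,1]$, then $rX+\sqrt{1-r^2}\,G$ is regular by Lemma A.1(iv), and its entropy is at most $H(X)$ by (B.1).

The first lemma shows that only regular vectors need to be considered.

**Lemma 2.4.** *There is $L=L(m)$ with the following property. Let $V\ge0$ be continuous on $\mathbb R^p$, and let $\alpha\in\mathbb R$, $\beta\ge0$. Suppose that $EV(X)\ge\alpha-\beta\sqrt{H(X)}$ for all bounded $L$-regular $X$ of finite entropy. Then*
$$\log Ee^{-\mu V(\gamma)}\le-\mu\alpha+\mu^2\beta^2/2\qquad\text{for all }\mu>0,$$
*and $EV(X)\ge\alpha-\beta\sqrt{2H(X)}$ for every $X$ of finite entropy.*

*Proof.* For $X$ with law $\rho$, let $T\rho$ be the law of $Y=(X+\sqrt3\,G)/2$. Fix a closed ball $K$ and minimize
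$$J(\rho)=\mu\int V\,d\rho+H(\rho)-2H(T\rho)$$
over probability measures on $K$. The densities of $T\rho$ with respect to the normal law are uniformly bounded, and they converge pointwise when $\rho$ converges weakly. Thus $H(T\rho)$ is weakly continuous. Since $H$ is lower semicontinuous, a minimizer $\rho$ exists. Let $X\sim\rho$.

By (B.1), $H(T\rho)\le H(\rho)/4$. Comparing $\rho$ with the measure whose density with respect to the normal law is proportional to $e^{-\mu V}1_K$ gives
$$\mu EV(X)+\tfrac12H(X)\le J(\rho)\le-\log E\bigl[e^{-\mu V(\gamma)}1_K(\gamma)\bigr].\tag{2.5}$$

We claim that $X$ is regular. Let $\phi$ be a polynomial with $E\phi(X)=0$, and put $\bar\phi(Y)=E[\phi(X)\mid Y]$. For small $|t|$, the measure $\rho_t=(1+t\phi)\rho$ is admissible and $T\rho_t=(1+t\bar\phi)T\rho$. The entropy $H(\rho_t)$ differs from $\int(1+t\phi)\log(1+t\phi)\,d\rho$ by an affine function of $t$, and similarly for $T\rho_t$. Minimality yields
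$$0\le\frac{d^2}{dt^2}J(\rho_t)\Big|_{t=0}=E\phi^2(X)-2E\bar\phi^2(Y).$$
Equivalently, $E\phi^2(X)\le2E\{\phi(X)-\bar\phi(Y)\}^2$.

The right side can only increase if $\bar\phi(Y)$ is replaced by another function of $Y$. We use $\tilde\phi(2Y)$, where the polynomial $\tilde\phi=e^{-3\Delta/2}\phi$ satisfies $E\tilde\phi(x+\sqrt3G)=\phi(x)$. Identity (A.1), applied conditionally on $X$, gives
$$E\phi^2(X)\le2\sum_{j\ge1}\frac{3^j}{j!}E\|\nabla^j\phi(X)\|_{\rm Fr}^2 .$$
Take $\phi=\langle a,A_k^X\rangle$, and let $L_k$ be the best regularity constant in order $k$. By Lemma A.1(i),
$$L_0=1,\qquad L_k\le2\sum_{j=1}^k\frac{3^j}{j!}\Bigl(\frac{k!}{(k-j)!}\Bigr)^2L_{k-j}.$$
So $X$ is $L$-regular with $L$ depending only on $m$.

By assumption, the left side of (2.5) is at least
$$\mu\alpha-\mu\beta\sqrt{H(X)}+H(X)/2\ge\mu\alpha-\mu^2\beta^2/2.$$
Letting $K\uparrow\mathbb R^p$ proves the first assertion. The second follows from the first and (B.4) by optimizing over $\mu$. ∎

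For a regular vector, the Appell tensors nearly satisfy the Gaussian orthogonality relations.

**Lemma 2.5.** *Let $X$ be regular with $H(X)\le h$. Put $\mathcal G_{k,l}=E[X^{\diamond k}(X^{\diamond l})^\top]$. Then*
$$\bigl|E\|fX^{\diamond m}\|^2-\mathtt p\bigr|\le C\mathtt s\sqrt h,\tag{2.6}$$
$$\|f\mathcal G_{m,l}\|_{\rm Fr}^2\le C\mathtt s\sqrt h,\qquad 0\le l<m.\tag{2.7}$$

*Proof.* Let $\kappa_k$ be the $k$th cumulant tensor of $X$. Write $\kappa_{i,j}$ for $\kappa_{i+j}$ viewed as an operator from $j$ factors to $i$ factors. Regularity gives $\|\mathcal G_{i,j}\|\le L$. By Lemma A.1(iii), $\mathcal G_{i,j}-\kappa_{i,j}$ is a sum of tensor products of cumulant operators of lower order, up to permutations of the input and output factors. Induction on $i+j$ yields
$$\|\kappa_{i,j}\|\le C,\qquad1\le i,j\le m.\tag{2.8}$$

Put $\bar\kappa_2=\kappa_2-I$, and $\bar\kappa_k=\kappa_k$ for $k\ge3$. The corresponding tensors of $Y=(X+G)/\sqrt2$ are $2^{-k/2}\bar\kappa_k$. Let $S$ be the relative score of $Y$ from (B.2). Integration by parts gives $E[S\otimes\phi(Y)]=E[Y\otimes\phi(Y)]-E\nabla\phi(Y)$ for polynomials $\phi$. For $\phi=A^Y_{k-1}$, parts (i) and (iii) of Lemma A.1 turn this into
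$$2^{-k/2}\bar\kappa_k=E\bigl[S\otimes Y^{\diamond(k-1)}\bigr].$$
Since $Y$ is regular, $\|E[S_iY^{\diamond(k-1)}]\|_{\rm Fr}^2\le CES_i^2$ for each coordinate $S_i$. Summing over $i$ and using (B.2), we obtain
$$\|\bar\kappa_k\|_{\rm Fr}\le C\sqrt h,\qquad2\le k\le2m.\tag{2.9}$$

Next, let $M$ map $j$ factors to $i$ factors, with $1\le i,j\le m$. Let $N$ map $m-j$ factors to $m-i$ factors. We claim that
$$\bigl|\operatorname{tr}\{f(M\otimes N)f^\top\}\bigr|\le\mathtt s\,\|M\|_{\rm Fr}\|N\|.\tag{2.10}$$
The singular value decomposition gives $M=M_1M_2^\top$ with $\|M_1M_1^\top\|_{\rm Fr}=\|M_2M_2^\top\|_{\rm Fr}=\|M\|_{\rm Fr}$. The left side of (2.10) is at most $\|N\|\,\|f(M_1\otimes I)\|_{\rm Fr}\|f(M_2\otimes I)\|_{\rm Fr}$. Moreover,
$$\|f(M_1\otimes I)\|_{\rm Fr}^2=\operatorname{tr}(R_iM_1M_1^\top)\le\mathtt s\|M\|_{\rm Fr},$$
and likewise for $M_2$. This proves (2.10).

Now expand $E\|fX^{\diamond m}\|^2=\operatorname{tr}(f\mathcal G_{m,m}f^\top)$ by Lemma A.1(iii). The symmetry of $f$ allows any block of a partition to be placed first. If some block has size at least three, take its cumulant as $M$ and the product of the others as $N$. By (2.8)–(2.10), the term is at most $C\mathtt s\sqrt h$ in absolute value.

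The remaining partitions are the $m!$ pairings, and each contributes $\operatorname{tr}(f\kappa_2^{\otimes m}f^\top)$. The difference $\kappa_2^{\otimes m}-I$ telescopes into $m$ tensor products, each containing a factor $\bar\kappa_2$. Applying (2.10) to these products proves (2.6).

For (2.7), note that $\mathcal G_{m,0}=0$. If $1\le l<m$, every partition in the expansion of $\mathcal G_{m,l}$ has a block of size at least three. With $M$ and $N$ chosen as before, its contribution has squared norm
$$\operatorname{tr}\{f(MM^\top\otimes NN^\top)f^\top\}\le\mathtt s\,\|M\|\,\|M\|_{\rm Fr}\|N\|^2\le C\mathtt s\sqrt h.\qquad∎$$

We aim to show that, for every $\mathbb R^q$-valued polynomial $\Psi$ of degree less than $m$,
$$\bigl|E\langle fX^{\diamond m},\Psi(X)\rangle\bigr|^2\le C\mathtt s\sqrt h\;E\|\Psi(X)\|^2.\tag{2.11}$$
Since $Z(X)=fX^{\diamond m}+\Psi(X)$ for some such $\Psi$, bounds (2.6) and (2.11) imply, by completing the square,
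$$E\|Z(X)\|^2\ge\mathtt p-C\mathtt s\sqrt h.\tag{2.12}$$
Bound (2.7) does not yet give (2.11), because a polynomial with large coefficients may be small on the support of $X$. We first exclude this by adding noise.

**Lemma 2.6.** *Let $X$ be any random vector of finite entropy, and let $Y=(X+G)/\sqrt2$. Then $E\|Z(Y)\|^2\ge\mathtt p-C\mathtt s\sqrt{H(X)}$, with $C$ depending only on $m$.*

*Proof.* Suppose first that $X$ is regular. Expand $\Psi=\sum_{l<m}a_lA_l^Y$, where $a_l=E\nabla^l\Psi(Y)/l!$. By (A.1) and Jensen's inequality,
$$E\|\Psi(Y)\|^2=\sum_{l<m}\frac{2^{-l}}{l!}E\bigl\|E[\nabla^l\Psi(Y)\mid X]\bigr\|_{\rm Fr}^2\ge\sum_{l<m}2^{-l}\,l!\,\|a_l\|_{\rm Fr}^2 .$$
Also $E\langle fY^{\diamond m},\Psi(Y)\rangle=\sum_l\langle f\mathcal G_{m,l},a_l\rangle$, with $\mathcal G_{m,l}$ computed for $Y$. So (2.7) gives (2.11), and hence (2.12), for $Y$ with $h=H(X)$.

The general case follows from Lemma 2.4 with $V(x)=E\|Z((x+G)/\sqrt2)\|^2$. ∎

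We use this to compare two nearby regular vectors. Their joint law is not assumed to be regular.

**Lemma 2.7.** *Let $X$ and $X'$ be regular vectors on one probability space. Suppose that $H(X)$, $H(X')$ and $E\|X-X'\|^2$ are at most $h$. Then*
$$E\|fX^{\diamond m}-fX'^{\diamond m}\|^2\le C\mathtt s\sqrt h .$$

*Proof.* Take independent standard normal vectors $G_2,G_3,G_4$, independent of $(X,X')$, and set
$$\mathbf X=(X,\;X'-X+G_2,\;G_3,\;G_4)\in\mathbb R^{4p}.$$
The chain rule and convexity of entropy give $H(\mathbf X)\le H(X)+\frac12E\|X-X'\|^2\le2h$. The blocks of $\mathbf Y=(\mathbf X+\mathbf G)/\sqrt2$ can be written as
$$Y_1=\frac{X+N_1}{\sqrt2},\qquad Y_2=\frac{X'-X}{\sqrt2}+N_2,\qquad Y_3=N_3,\qquad Y_4=N_4,$$
where the $N_i$ are independent standard normal vectors, independent of $(X,X')$. Put $\ell=(\sqrt2,0,\sqrt2,1)$ and $\ell'=(\sqrt2,\sqrt2,0,-1)$, and define
$$W=\sum_i\ell_iY_i=X+(N_1+\sqrt2N_3+N_4),$$
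$$W'=\sum_i\ell_i'Y_i=X'+(N_1+\sqrt2N_2-N_4).$$
The two noise terms have covariance $4I$. They are uncorrelated, hence independent.

The vector $fW^{\diamond m}+fW'^{\diamond m}$ is a polynomial in $\mathbf Y$. Under the identification $\mathbb R^{4p}=\mathbb R^4\otimes\mathbb R^p$, its leading coefficient is $\tau^\top\otimes f$, where
$$\tau=\ell^{\otimes m}+\ell'^{\otimes m},\qquad\|\tau\|_{\rm Fr}^2=2\cdot5^m+2 .$$
Its parameter $\mathtt p$ is therefore multiplied by $\|\tau\|_{\rm Fr}^2$, and its parameter $\mathtt s$ by at most this number. Lemma 2.6 gives
$$E\|fW^{\diamond m}+fW'^{\diamond m}\|^2\ge(2\cdot5^m+2)\mathtt p-C\mathtt s\sqrt h .$$
The vector $W/\sqrt5$ is regular with entropy at most $h$. Thus (2.6) gives $E\|fW^{\diamond m}\|^2\le5^m\mathtt p+C\mathtt s\sqrt h$, and the same holds for $W'$. Subtracting these bounds and integrating out the two noise terms by Lemma A.1(ii), we get
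$$E\langle fX^{\diamond m},fX'^{\diamond m}\rangle=E\langle fW^{\diamond m},fW'^{\diamond m}\rangle\ge\mathtt p-C\mathtt s\sqrt h .$$
Together with (2.6) for $X$ and $X'$, this proves the lemma. ∎

We can now dispense with the added noise.

**Lemma 2.8.** *Bound (2.11) holds for every regular $X$ with $H(X)\le h$.*

*Proof.* Let $w$ be the density of $X$ with respect to the standard normal law. Draw $(g_1^0,\dots,g_m^0)$ with density $w(m^{-1/2}\sum_ig_i^0)$ with respect to the standard normal law on $\mathbb R^{mp}$. Its entropy equals $H(X)$.

For $i=1,\dots,m$ in turn, add a conditionally independent copy $g_i^1$ of $g_i^0$, given all the other vectors constructed so far. By the chain rule, each step at most doubles the entropy. At that step, substituting $g_i^1$ for $g_i^0$ preserves the joint law with the other vectors. Hence the final collection has entropy at most $2^mh$, and each of the vectors
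$$X_\omega=m^{-1/2}\sum_{i=1}^mg_i^{\omega_i},\qquad\omega\in\{0,1\}^m,$$
has the law of $X$. An $m$-fold difference annihilates $\Psi$, so, with $|\omega|=\sum_i\omega_i$,
$$\sum_\omega(-1)^{|\omega|}\Psi(X_\omega)=0.\tag{2.13}$$

Fix $\omega\ne0$. Put $r=1-|\omega|/m$ and $N=(X_0-rX_\omega)/\sqrt{1-r^2}$. The linear map from the collection $(g_i^0,g_i^1)_{i\le m}$ to $(X_\omega,N)$ sends the standard normal law to the standard normal law. Therefore $H(X_\omega,N)\le2^mh$. By (B.3), there is a standard normal $G$, independent of $X_\omega$, with $E\|N-G\|^2\le2^{m+1}h$.

The vector $X'=rX_\omega+\sqrt{1-r^2}\,G$ is regular. It satisfies $H(X')\le h$ and $E\|X'-X_0\|^2\le2^{m+1}h$. By Lemma A.1(ii), $E[X'^{\diamond m}\mid X_\omega]=r^mX_\omega^{\diamond m}$. Write $b=E\langle fX^{\diamond m},\Psi(X)\rangle$. Lemma 2.7 and the Cauchy–Schwarz inequality give
$$\Bigl|E\langle fX_0^{\diamond m},\Psi(X_\omega)\rangle-\Bigl(1-\frac{|\omega|}m\Bigr)^mb\Bigr|^2\le C\mathtt s\sqrt h\;E\|\Psi(X)\|^2 .$$
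For $\omega=0$ the left side vanishes.

Sum the expressions inside the absolute value with signs $(-1)^{|\omega|}$. The expectations cancel by (2.13), while
$$\sum_\omega(-1)^{|\omega|}\Bigl(1-\frac{|\omega|}m\Bigr)^m=\frac{m!}{m^m}>0 .$$
This gives the required bound on $b^2$. ∎

Thus (2.12) holds for all regular $X$. Lemma 2.4 with $V=\|Z\|^2$ gives (2.4), and Theorem 2.1 follows. ∎

### 2.3 Proof of Theorem 2.2

By scaling, it suffices to take $\mu=1/2$. For $u\in\mathbb R^q$, write $\langle u,\xi^\circ\rangle=\gamma^\top A(u)\gamma-\operatorname{tr}A(u)$, with $A(u)$ symmetric and linear in $u$. Let $B=\operatorname{Var}\xi^\circ$. Then
$$u^\top Bu=2\operatorname{tr}A(u)^2,\qquad E\langle u,\xi^\circ\rangle^4=3(u^\top Bu)^2+48\operatorname{tr}A(u)^4.$$
Averaging over $u=\zeta\sim\mathcal N(0,I_q)$ gives
$$\mathtt p=\operatorname{tr}B,\qquad\sigma^2=2\operatorname{tr}B^2+16E\operatorname{tr}A(\zeta)^4.\tag{2.14}$$
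So we must prove
$$\log Ee^{-\|\xi\|^2/2}\le-\tfrac12\operatorname{tr}B+\tfrac14\operatorname{tr}B^2+2E\operatorname{tr}A(\zeta)^4.\tag{2.15}$$

We may assume $\|B\|\le2$. Indeed, let $\Pi$ project on the eigenvectors of $B$ with eigenvalues at most $2$. Replacing $\xi$ by $\Pi\xi$ cannot decrease the left side of (2.15). It cannot increase the right side, since $-\lambda/2+\lambda^2/4>0$ for $\lambda>2$, and $E\operatorname{tr}A(\Pi\zeta)^4\le E\operatorname{tr}A(\zeta)^4$ by Jensen's inequality.

Following Spokoiny (2023), we pass to the characteristic function. For a standard normal scalar $g$ and real $a,b$, we have $|Ee^{\mathrm i(ag^2+bg)}|\le(1+4a^2)^{-1/4}$. Put
$$\psi(t)=\tfrac14\log(1+4t^2),\qquad V(u)=\operatorname{tr}\psi(A(u)).$$
Taking $\zeta$ independent of $\gamma$ and diagonalizing $A(\zeta)$, we obtain
$$Ee^{-\|\xi\|^2/2}=Ee^{\mathrm i\langle\zeta,\xi\rangle}\le Ee^{-V(\zeta)}.$$
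Since $\psi(t)\ge t^2-2t^4$, we have $EV(\zeta)\ge\frac12\operatorname{tr}B-2E\operatorname{tr}A(\zeta)^4$.

The function $V$ is smooth and even, with bounded gradient. In an eigenbasis of $A(u)$, its second derivative in direction $v$ is $\sum_{i,j}c_{ij}A(v)_{ij}^2$, where the $c_{ij}$ are divided differences of $\psi'$. As $-1/4\le\psi''\le2$, it follows that $-B/8\le\nabla^2V\le B$. The next lemma therefore proves (2.15).

**Lemma 2.9.** *Let $V$ be smooth and even, with bounded gradient. Suppose that $-B/8\le\nabla^2V\le B$, where $0\le B\le2I$. Then*
$$\log Ee^{-V(\zeta)}\le-EV(\zeta)+\tfrac14\operatorname{tr}B^2 .$$

*Proof.* We use the Föllmer drift and its associated martingale; see Lehec (2013) and Eldan and Mikulincer (2020). The function $U(t,x)=-\log Ee^{-V(x+\sqrt{1-t}\,\zeta)}$ has bounded gradient and Hessian in $x$, and it solves $\partial_tU+\frac12\Delta U=\frac12\|\nabla U\|^2$. With a Brownian motion $W$, let
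$$dX_t=v_t\,dt+dW_t,\qquad X_0=0,\qquad v_t=-\nabla U(t,X_t).$$
Itô's formula gives
$$U(0,0)=EV(X_1)+\tfrac12E\int_0^1\|v_t\|^2dt,\qquad dv_t=K_t\,dW_t,$$
where $K_t=-\nabla^2U(t,X_t)$. Since $V$ is even, $v_0=0$. Writing $s=1-t$, we get $E\int_0^1\|v_t\|^2dt=E\int_0^1s\operatorname{tr}K_t^2\,dt$.

The martingale $M_t=X_t+sv_t$ satisfies $M_0=0$, $M_1=X_1$ and $dM_t=(I+sK_t)dW_t$. Let $\bar V(t,x)=EV(x+\sqrt s\,\zeta)$ and $D_t=\nabla^2\bar V(t,M_t)$, so that $-B/8\le D_t\le B$. Apply Itô's formula to $\bar V(t,M_t)$ and complete the square in $K_t$:
$$\begin{aligned}U(0,0)-EV(\zeta)&=\tfrac12E\int_0^1s\operatorname{tr}\{2D_tK_t+(I+sD_t)K_t^2\}\,dt\\&\ge-\tfrac12E\int_0^1s\operatorname{tr}\{D_t^2(I+sD_t)^{-1}\}\,dt.\end{aligned}$$
Here $I+sD_t\ge\frac34I$. Let $d_j$ be the eigenvalues of $D_t$, and let $b_j$ be the diagonal entries of $B$ in the corresponding eigenbasis. Then $-b_j/8\le d_j\le b_j$, which gives $d_j^2/(1+sd_j)\le b_j^2$. Since $\sum_jb_j^2\le\operatorname{tr}B^2$, the assertion follows. ∎

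### 2.4 Proof of Theorem 2.3

Write $\|\xi\|^2=\gamma_j^\top M_j\gamma_j$, where $M_j\ge0$ depends on the other blocks. Let $E_\mu$ denote expectation under the law tilted by $e^{-\mu\|\xi\|^2}$. Under this law, $\gamma_j$ is conditionally centered normal with covariance $(I+2\mu M_j)^{-1}\le I$. Consequently, if a nonnegative function is convex in $\gamma_j$, averaging it over a standard normal $\gamma_j$ cannot decrease its $E_\mu$-mean. For a separately convex function, this can be repeated over several blocks.

Under the original law, put
$$F_j=E[\|\xi\|^2\mid\gamma_{j+1},\dots,\gamma_m],\qquad N_j=E[M_j\mid\gamma_{j+1},\dots,\gamma_m].$$
Then $F_{j-1}=\gamma_j^\top N_j\gamma_j$ and $F_j=\operatorname{tr}N_j$. The increments $F_{j-1}-F_j$ are orthogonal, so $\sigma^2=2\sum_jE\operatorname{tr}N_j^2$.

The function $\operatorname{tr}(N_jM_j)$ is a nonnegative quadratic form in each $\gamma_i$ with $i<j$. The function $\operatorname{tr}N_j^2$ is convex in each $\gamma_i$ with $i>j$, since it is the fourth power of the Schatten 4-norm of a multilinear matrix. Therefore
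$$E_\mu\operatorname{tr}(N_jM_j)\le E_\mu\operatorname{tr}N_j^2\le E\operatorname{tr}N_j^2.$$
Using $(I+2\mu M_j)^{-1}\ge I-2\mu M_j$, we obtain
$$E_\mu F_{j-1}=E_\mu\operatorname{tr}\{N_j(I+2\mu M_j)^{-1}\}\ge E_\mu F_j-2\mu E\operatorname{tr}N_j^2 .$$
Summing over $j$ gives $-\frac d{d\mu}\log Ee^{-\mu\|\xi\|^2}=E_\mu\|\xi\|^2\ge\mathtt p-\mu\sigma^2$. Integration in $\mu$ completes the proof. ∎

## 3 Lower bounds for the gradient of a Gaussian chaos

Normal approximation of a scalar chaos is governed by the squared norm of its gradient. Herry, Malicet and Poly (2024) control negative moments of this quantity along sequences that converge to the normal law. Theorem 2.1 bounds its deviations below the mean in terms of the excess kurtosis.

**Corollary 3.1.** *Let $\eta=\phi(\gamma)$ belong to the Wiener chaos of order $m\ge2$, with $E\eta^2=1$. Then for all $\mathtt x>0$,*
$$P\Bigl(m^{-1}\|\nabla\phi(\gamma)\|^2<1-C_{m-1}\sqrt{\mathtt x\,(E\eta^4-3)}\Bigr)\le e^{-\mathtt x}.$$

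*Proof.* The vector $\xi=m^{-1/2}\nabla\phi(\gamma)$ belongs to the chaos of order $m-1$, and $E\|\xi\|^2=1$. By Nourdin and Peccati (2012, Lemma 5.2.4), $\operatorname{Var}\|\xi\|^2\le\frac{m-1}{3m}(E\eta^4-3)$. Now apply (2.2). ∎

## 4 Frobenius norm losses for empirical covariance and moment tensors

Let $X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$. Write $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and $t_k=\operatorname{tr}\Sigma^k$.

### 4.1 Empirical covariance

**Theorem 4.1.** *For every $n\ge1$ and every $\Sigma$, the loss $n\|\widehat\Sigma-\Sigma\|_{\rm Fr}^2$ has mean $t_1^2+t_2$ and variance*
$$\sigma_n^2=4(t_2^2+t_4)+\frac4n\bigl(2t_1^2t_2+4t_1t_3+t_2^2+5t_4\bigr).$$
*For all $\mathtt x>0$,*
$$P\Bigl(n\|\widehat\Sigma-\Sigma\|_{\rm Fr}^2<t_1^2+t_2-\sigma_n\sqrt{2\mathtt x}\Bigr)\le e^{-\mathtt x}.$$

For comparison, take $\Sigma=I_p$, so that $\sigma_n\asymp p+\sqrt{p^3/n}$. Where it applies, Theorem 4.2 of Spokoiny (2023) loses an additional amount of order at least $\mathtt x^{1/4}\sqrt{p^5/n}$. Theorem 2.6 of Puchkin, Noskov and Spokoiny (2023) allows non-Gaussian data, but requires $n\gtrsim p^4$ in this case.

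When comparing constants, note that the operator $B=\operatorname{Var}\{\sqrt n(\widehat\Sigma-\Sigma)\}$ has $\operatorname{tr}B^2=2(t_2^2+t_4)$. The factor $2$ is missing from the corresponding formula in Spokoiny (2023).

### 4.2 Moment tensors

Chen and Sanz-Alonso (2026) determine, up to constants, the moments of the Frobenius error of Gaussian sample moment tensors. The next result bounds this error from below with an explicit leading term. Define
$$\mathtt p_m(\Sigma)=\sum_\pi\prod_ct_{|c|}\ \ge\ t_1^m,$$
where $\pi$ runs over the permutations of $m$ elements and $c$ over the cycles of $\pi$.

**Theorem 4.2.** *Let $m\ge2$. Let $T$ be either $n^{-1}\sum_iX_i^{\diamond m}$ or $n^{-1}\sum_iX_i^{\otimes m}-EX_1^{\otimes m}$. With $C$ depending only on $m$, for all $n$, $\Sigma$ and $\mathtt x>0$,*
$$P\Bigl(n\|T\|_{\rm Fr}^2<\mathtt p_m(\Sigma)-C\sqrt{\mathtt x\,\bigl(t_2^m+t_1^{2m-2}t_2/n\bigr)}\Bigr)\le e^{-\mathtt x}.$$
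*For the first choice of $T$, the value $\mathtt p_m(\Sigma)$ is the mean of $n\|T\|_{\rm Fr}^2$.*

### 4.3 Proof of Theorem 4.1

View $\xi=\sqrt n(\widehat\Sigma-\Sigma)$ as a second chaos vector in the space of symmetric matrices. In the notation of Section 2.3, $A(u)$ is block diagonal with $n$ blocks $n^{-1/2}\Sigma^{1/2}u\Sigma^{1/2}$. If $\lambda_i$ are the eigenvalues of $\Sigma$, then $B$ has eigenvalues $2\lambda_i\lambda_j$ for $i\le j$. Thus $\operatorname{tr}B=t_1^2+t_2$ and $\operatorname{tr}B^2=2(t_2^2+t_4)$.

Let $\zeta$ be standard normal in this space. Put $M=\Sigma^{1/2}\zeta\Sigma^{1/2}$, and let $M'$ be an independent copy. For symmetric $K$, we have $E[MKM]=\frac12\{\Sigma K\Sigma+\operatorname{tr}(\Sigma K)\Sigma\}$. Wick's formula gives
$$\begin{aligned}nE\operatorname{tr}A(\zeta)^4=E\operatorname{tr}M^4&=2\operatorname{tr}(EM^2)^2+E\operatorname{tr}(MM'MM')\\&=\tfrac12(t_1^2t_2+2t_1t_3+t_4)+\tfrac14(t_2^2+3t_4).\end{aligned}$$
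The result follows from (2.14) and Theorem 2.2. ∎

### 4.4 Proof of Theorem 4.2

Both choices of $\sqrt n\,T$ are polynomials in a standard normal vector in $\mathbb R^n\otimes\mathbb R^p$, with the same leading coefficient $f$. The first choice belongs to the $m$th chaos. Let $\Pi$ be the projection on symmetric tensors, and let $\tau=n^{-1/2}\sum_ie_i^{\otimes m}$ for the standard basis $(e_i)$ of $\mathbb R^n$. Then
$$f^\top f=\tau\tau^\top\otimes\Pi\Sigma^{\otimes m},\qquad\mathtt p=m!\operatorname{tr}(\Pi\Sigma^{\otimes m})=\mathtt p_m(\Sigma).$$
The partial trace of $\tau\tau^\top$ onto $j$ factors has Frobenius norm $1$ for $j=m$, and $n^{-1/2}$ for $1\le j<m$. Since $0\le\Pi\Sigma^{\otimes m}\le\Sigma^{\otimes m}$, the corresponding partial trace of the second factor has squared norm at most $t_1^{2(m-j)}t_2^j$. Using $t_2\le t_1^2$, we find $\mathtt s^2\le t_2^m+t_1^{2m-2}t_2/n$. Now apply (2.4) and Markov's inequality. ∎

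## A Moments of Appell and Hermite tensors

For a polynomial $\phi$, Parseval's identity for the Hermite expansion reads
$$E\|\phi(x+sG)\|^2=\sum_{j\ge0}\frac{s^{2j}}{j!}\|E\nabla^j\phi(x+sG)\|_{\rm Fr}^2.\tag{A.1}$$

**Lemma A.1.** *Let $X$ and $N$ be independent vectors with finite moment generating functions.*

*(i) The polynomial $A_k^X(x)$ has leading part $x^{\otimes k}$, and $EX^{\diamond k}=0$ for $k\ge1$. For symmetric $a$, the tensor $\nabla^j\langle a,A_k^X\rangle$ is $k!/(k-j)!$ times the contraction of $a$ with $A_{k-j}^X$. Every polynomial $\Psi$ equals $\sum_la_lA_l^X$, with $a_l=E\nabla^l\Psi(X)/l!$.*

*(ii) We have $(rX)^{\diamond k}=r^kX^{\diamond k}$ and $EA_k^{X+N}(x+N)=A_k^X(x)$.*

*(iii) With $\kappa_j$ the cumulant tensors of $X$,*
$$E[X^{\diamond k}\otimes X^{\diamond l}]=\sum_\pi\bigotimes_{b\in\pi}\kappa_{|b|}.$$
*The sum is over partitions of the $k+l$ indices in which every block meets both the first $k$ and the last $l$ indices.*

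*(iv) If $X$ is $L$-regular and $r,s\in[0,1]$, then $rX+sG$ is $CL$-regular, with $C$ depending only on $m$.*

*Proof.* Part (i) follows by taking expectations and derivatives in (2.3). Part (ii) follows by scaling and from the factorization of (2.3) for independent summands.

For (iii), put $\Lambda(u)=\log Ee^{\langle u,X\rangle}$. The tensors in question have generating function
$$\exp\{\Lambda(u+v)-\Lambda(u)-\Lambda(v)\}=\exp\sum_{i,j\ge1}\frac{\langle\kappa_{i+j},u^{\otimes i}\otimes v^{\otimes j}\rangle}{i!\,j!}.$$
Expanding the exponential gives the formula.

For (iv), the tensor $(rX+sG)^{\diamond k}$ is the symmetrization of $\sum_j\binom kjr^js^{k-j}X^{\diamond j}\otimes G^{\diamond(k-j)}$. By independence, the second moment operator of $X^{\diamond j}\otimes G^{\diamond(k-j)}$ has norm at most $L(k-j)!$. ∎

**Lemma A.2.** *In the notation of Section 2.2, $\mathtt s\le C\sigma$, with $C$ depending only on $m$.*

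*Proof.* The product formula for Hermite tensors gives
$$\|\xi^\circ\|^2-\mathtt p=\sum_{j=1}^m(m-j)!\binom mj^2\langle R_j,\gamma^{\diamond2j}\rangle .$$
Let $\widetilde R_j$ be the symmetrization of $R_j$ in all $2j$ indices. By orthogonality, $\|\widetilde R_j\|_{\rm Fr}\le\sigma$.

Write $R_j=\sum_\alpha a_\alpha\otimes a_\alpha$ with symmetric tensors $a_\alpha$ of order $j$. The number $\|\widetilde R_j\|_{\rm Fr}^2$ is the average inner product of $R_j$ with its index permutations. A permutation that exchanges exactly $i$ indices between the two halves contributes
$$\sum_{\alpha,\beta}\operatorname{tr}\{(a_\alpha a_\beta^\top)^2\},$$
where $a_\alpha$ is viewed as a $p^i\times p^{j-i}$ matrix. For $i\in\{0,j\}$, this equals $\|R_j\|_{\rm Fr}^2$. For $0<i<j$, its absolute value is at most $\sum_{\alpha,\beta}\|a_\alpha a_\beta^\top\|_{\rm Fr}^2=\|R_{j-i}\|_{\rm Fr}^2$. Hence
$$2\binom{2j}j^{-1}\|R_j\|_{\rm Fr}^2\le\sigma^2+\sum_{1\le i<j}\|R_i\|_{\rm Fr}^2,$$
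and induction on $j$ completes the proof. ∎

## B Entropy bounds for the Gaussian measure

We use four standard facts. Let $H(X)<\infty$, and consider the Ornstein–Uhlenbeck flow $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,G$. The logarithmic Sobolev inequality gives exponential decay of entropy along this flow, that is,
$$H\bigl(rX+\sqrt{1-r^2}\,G\bigr)\le r^2H(X),\qquad0\le r\le1.\tag{B.1}$$

The relative Fisher information of $X_t$ equals $-\frac d{dt}H(X_t)$ and is nonincreasing in $t$. It is therefore at most $H(X)/t$. Take $t=\frac12\log2$, and let $w$ be the Lebesgue density of $Y=(X+G)/\sqrt2$. The relative score $S=Y+\nabla\log w(Y)$ then satisfies
$$E\|S\|^2\le3H(X).\tag{B.2}$$
For both facts, see Bakry, Gentil and Ledoux (2014, Chapter 5).

By Talagrand (1996), the squared quadratic Wasserstein distance of a law from the standard normal law is at most twice its relative entropy. Apply this to the conditional laws of a vector $N$ given $X$, and use the chain rule. On an extended probability space, this yields a standard normal $G$, independent of $X$, with
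$$E\|N-G\|^2\le2H(X,N).\tag{B.3}$$

Finally, for measurable $V\ge0$, the Gibbs variational inequality states that
$$EV(X)+H(X)\ge-\log Ee^{-V(\gamma)}.\tag{B.4}$$
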